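# Lock-In or Forgetting: Read Timing in Cross-Batch Self-Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Cross-Batch Self-Distillation (CBSD), an actor distills a carrier that is fine-tuned on the actor's verified successes. The actor can read the carrier before or after the current write. The two schedules agree to first order in the step sizes, yet we show that their long-run effects are opposite. We derive a diffusion limit in which read timing sets the coefficient of an implicit Fisher-trace objective. On a solved prompt with $K$ interchangeable tokens and a plain write, pre-write reading makes the limiting policy deterministic. Post-write reading makes it forget its initialization and converge in law to a symmetric Dirichlet distribution with parameter $(2+3\alpha/\eta)/K$, where $\alpha/\eta$ is the write-to-read step ratio. The batch size does not enter. For binary decisions, we prove a corresponding dichotomy for the discrete algorithm, at every write step and every read step up to one. Pre-write reading can converge to the worse token, while post-write reading never settles on either. We also construct a task on which post-write reading takes success from exponentially close to one to exponentially close to zero, while pre-write reading preserves it.

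## 1 Introduction

CBSD (Anonymous, 2026) trains two policies. A carrier is *written* by supervised learning on the actor's accepted responses, and the actor *reads* it by on-policy distillation. The method reads the carrier as it stood before the current write. In an ablation, reading it afterwards sends training success to zero within seven steps. The authors attribute this to feedback within a batch. Their analysis holds the actor fixed and does not compare the schedules.

We ask what this one-step delay changes in the long run, and whether smaller steps or larger batches remove the difference. Mean-field analysis cannot answer, because both schedules have the same limiting differential equation. That equation, however, is at rest whenever the policies agree and the verifier is indifferent among the available tokens. Second-order effects then decide what the actor becomes.

We find two such effects, with opposite signs. The carrier fluctuates around the actor, and the curvature of the write turns these fluctuations into a drift toward determinism. Under post-write reading, each token also receives credit for its own contribution to the write. This *echo* is largest for unlikely tokens and pushes toward uniformity. Both effects are of the same order as the sampling noise, so smaller steps and larger batches only postpone their consequences.

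Our contributions are as follows.

- We derive the diffusion limit of CBSD for any log-linear decision, including the write control variate and any read timing.
- For softmax decisions, we prove lock-in under pre-write reading and determine exactly when a stationary law exists. That law is Dirichlet.
- Without any small-step limit, we show that both schedules can fail on a two-armed bandit, and that post-write reading can destroy an almost perfect policy.

## 2 Problem Formulation

We study one decision with its own parameters. A token $y$ in a finite set has probability $\pi_\theta(y)\propto\exp(\theta^\top\psi(y))$, where the features $\psi(y)$ affinely span the parameter space. The score and the positive definite Fisher matrix are

$$s_\theta(y)=\nabla_\theta\log\pi_\theta(y),\qquad F(\theta)=\mathbb E_{\pi_\theta}[s_\theta s_\theta^\top].$$

A response containing $y$ is accepted with a fixed probability $Q(y)$. At each step the actor draws $B$ independent token–outcome pairs $(Y_b,R_b)$. The prompt is *solved* if $Q\equiv1$. Group-relative advantages then vanish, but the CBSD write generally does not.

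We use two special cases. A *softmax decision* has $K$ logits summing to zero, with $F=\operatorname{diag}(\pi)-\pi\pi^\top$. A *Bernoulli decision*, as in the analysis of Anonymous (2026), has one logit and $\pi_\theta(1)=\sigma(\theta)=1/(1+e^{-\theta})$.

## 3 Method

The actor $\pi_{\theta_t}$ and carrier $\pi_{\phi_t}$ start from $\theta_0=\phi_0$. We use plain stochastic gradient steps, absorb token normalization into the step sizes, and omit regularization toward the base policy.

**Carrier write.** Let $\bar R_{-b}$ be the mean outcome of the other responses. For a control-variate coefficient $\lambda\in[0,1]$, with $B\ge2$ if $\lambda>0$,

$$\phi_{t+1}=\phi_t+\frac\alpha B\sum_{b=1}^B\Big(R_b-\lambda\bar R_{-b}\frac{\pi_{\phi_t}(Y_b)}{\pi_{\theta_t}(Y_b)}\Big)s_{\phi_t}(Y_b).\tag1$$

We call $\lambda=0$ the plain write.

**Carrier read.** On the same batch, the actor takes the step

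$$\theta_{t+1}=\theta_t+\frac\eta B\sum_{b=1}^B\log\frac{\pi_{\tilde\phi_t}(Y_b)}{\pi_{\theta_t}(Y_b)}\,s_{\theta_t}(Y_b).\tag2$$

**Read timing.** The target is $\tilde\phi_t=\phi_t+\omega(\phi_{t+1}-\phi_t)$, with $\omega\ge0$. Pre-write reading is $\omega=0$, and post-write reading is $\omega=1$.

## 4 Theoretical Analysis

We first identify the drift created by read timing and its long-run effect. We then treat the discrete algorithm directly. Proofs appear in Section A.

### 4.1 From read timing to a Fisher-trace objective

Fix a reference success rate $J\in(0,1]$, and define

$$r=\frac{\alpha J}{\eta},\qquad v=(1-\lambda)^2J^2+J(1-J)\Big(1+\frac{\lambda^2}{B-1}\Big),\qquad \gamma=\frac{\alpha v}{B(1+r)},\qquad \ell=\frac{\alpha\gamma}{1+r}.$$

For the plain write, $v=J$ for every $B\ge1$. We assume $v>0$, which excludes only $\lambda=J=1$. The noise competes with reward gaps of order $\gamma$, over about $1/\ell$ steps. We therefore take $Q(y)=J+\gamma g(y)\in[0,1]$ and write $\bar g(\theta)=\mathbb E_{\pi_\theta}g$.

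**Theorem 1 (Diffusion limit).** Fix $B,J,\lambda,\omega,g,\theta_0$ and $\alpha/\eta$, and let $\eta\to0$. On bounded intervals of $u$, the pair $(\theta_{\lfloor u/\ell\rfloor},\phi_{\lfloor u/\ell\rfloor})$ converges weakly to $(X_u,X_u)$, where $X_0=\theta_0$,

$$dX_u=\nabla\big(\bar g+c\operatorname{tr}F\big)(X_u)\,du+F(X_u)^{1/2}dW_u,\tag3$$

$W$ is a standard Brownian motion, and

$$c=\omega\,\frac{(1+r)(1-\lambda)J^2}{v}-\frac r4.\tag4$$

The first term of Equation (4) is the echo, and the second is the curvature effect. For a softmax decision, $\operatorname{tr}F=1-\|\pi\|^2$ is the probability that two samples differ. Pre-write reading therefore always penalizes diversity. The echo requires a shared batch: reading the updated carrier on an independent batch also gives $c=-r/4$.

### 4.2 Lock-in and the Dirichlet law

**Theorem 2 (Long-run policy).** For a $K$-token softmax decision, let $X$ solve Equation (3) and put $\Pi_u=\pi_{X_u}$.

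(i) If $c<0$ and $\max g-\min g<2|c|$, then $\Pi_u$ converges almost surely to a point mass. Every token, including the worst, is the limit with positive probability.

(ii) Define

$$\nu_y=\frac{4c-2}{K}+2\Big(g(y)-\frac1K\sum_{y'}g(y')\Big).$$

The process $X$ has a stationary distribution if and only if every $\nu_y$ is positive. In that case the law of $\Pi_u$ converges in total variation to $\operatorname{Dirichlet}(\nu)$ from every initialization.

(iii) For $K=2$ and $\Delta=g(1)-g(2)>0$, we have $\Pi_u(1)\to1$ almost surely if and only if $-\Delta\le2c<\Delta$. This holds for every positive gap exactly when $c=0$.

On a solved prompt with the plain write, post-write reading gives $4c-2=2+3\alpha/\eta$. Every token then has limiting mean probability $1/K$, whatever the initial policy preferred. For $\lambda<1$, the two effects cancel at the unique timing

$$\omega^*=\frac{rv}{4(1+r)(1-\lambda)J^2}.$$

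Table 1: Long-run behavior of the diffusion for $\alpha=\eta$ and $J=1$.

| Read timing | $\lambda$ | $c$ | Behavior |
|---|---|---|---|
| Pre-write | any $\lambda<1$ | $-1/4$ | Locks in when $g=0$ |
| $\omega=1/8$ | $0$ | $0$ | Finds the better of two tokens at every gap |
| Post-write | $0$ | $7/4$ | Dirichlet$(5/K,\dots,5/K)$ when $g=0$ |
| Post-write | $1/2$ | $15/4$ | Dirichlet$(13/K,\dots,13/K)$ when $g=0$ |

On solved prompts, a partial control variate makes the post-write policy more uniform. It scales the echo by $1-\lambda$ but the noise variance by $(1-\lambda)^2$. With $\lambda=1$ and $J<1$, the echo vanishes and both schedules have $c=-r/4$.

### 4.3 The dichotomy at finite step sizes

Theorem 2 takes the small-step limit before the long-time limit. The next result concerns the iterates themselves.

**Theorem 3 (Both schedules can fail on two tokens).** Consider a Bernoulli decision with the plain write. Fix any $\alpha>0$, $\eta\in(0,1]$ and $B\ge1$, and put $p_t=\sigma(\theta_t)$.

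(i) For every $J\in(0,1]$ there is $\delta>0$ such that the following holds whenever $|Q(y)-J|\le\delta$ for both tokens. Under pre-write reading, $p_t$ converges almost surely to $0$ or $1$. Each limit has positive probability from every initialization, although both tokens are almost surely sampled infinitely often. For each $x<1$, $\Pr(\inf_tp_t\ge x)\to1$ as $\theta_0\to\infty$.

(ii) There are $\delta,\epsilon_0>0$ such that the following holds whenever $Q(0),Q(1)\ge1-\delta$. Under post-write reading, from every initialization, $p_t$ almost surely converges to neither $0$ nor $1$, and

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[p_t(1-p_t)]\ge\epsilon_0.$$

Taking distinct $Q(0)$ and $Q(1)$ near one gives a single bandit on which both schedules have linear expected regret. By contrast, the standard gradient bandit algorithm converges almost surely to the better arm at every constant learning rate (Mei et al., 2024).

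### 4.4 Collapse on an almost solved task

**Construction.** A response consists of $n$ independent Bernoulli decisions, each with its own logit initialized at $\theta_0$. The verifier accepts when at least $\tau n$ bits equal one. Every logit follows Equations (1) and (2), using the common outcomes $R_b$. Let $J_t$ be the actor's success probability.

**Theorem 4 (Collapse under post-write reading).** Fix $\alpha>0$, $\eta\in(0,1]$, $B\ge1$ and $\lambda=0$. There are $\theta_0$, $\tau\in(1/2,1)$, $\xi>0$ and a step $t_*$, all independent of $n$, such that for large $n$ each of the following has probability at least $1-e^{-\xi n}$.

(i) Under pre-write reading, $J_t\ge1-e^{-\xi n}$ for all $0\le t\le e^{\xi n}$.

(ii) Under post-write reading from the same initialization, $J_{t_*}\le e^{-\xi n}$, although every response before step $t_*$ was accepted.

The verifier forgives individual errors, so nothing opposes the echo until too many have accumulated. Section A.4 extends the separation at step $t_*$ to every $\lambda<1$ for small steps.

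## 5 Related Work

**Teacher timing and diversity.** The updates and the motivating ablation are due to Anonymous (2026). Guo et al. (2026) study teacher refresh schedules empirically. Zhai & Chen (2026) update a lookahead teacher on the current batch and decompose its log-probability increment to first order. Nicolicioiu et al. (2026) derive a loss of diversity from conditioning the teacher on sampled demonstrations. Our effects arise where the mean-field update is zero, and we determine their long-run laws.

**Stochastic policy gradient.** Fabbricatore & Palyulin (2022) and Lattimore (2026) study diffusion models of a single bandit policy. We borrow the bound on exponentiated logits in Section A.2 from the latter. Natural policy gradient can fail by sampling one action forever (Chung et al., 2021; Mei et al., 2021). The failure in Theorem 3(i) occurs even though the better action is sampled infinitely often.

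**Noise-induced drift.** Fast fluctuations around a manifold of equilibria are known to induce drift along it (Katzenberger, 1991), including the trace-of-Hessian penalty of label-noise SGD (Blanc et al., 2020; Li et al., 2022). Our curvature term is of this type, and we use the standard corrector method (Kushner, 1984). Dirichlet equilibria are classical in Wright–Fisher models with mutation and appear in iterated learning (Reali & Griffiths, 2010). There the parameters come from mutation rates or a prior. Here they come from the read schedule.

## 6 Limitations and Conclusion

**Limitations.** We do not treat Adam, base-policy regularization, or parameters shared across prefixes, and we report no experiments. The Dirichlet law and the guarantee for $\omega^*$ concern the diffusion limit. Lock-in to a worse token is proved only for small reward gaps. Theorem 4 shows that collapse occurs, not that it is permanent. It also does not establish the cause of the reported language-model collapse; in particular, our echo vanishes at $\lambda=1$.

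**Conclusion.** Read timing determines how CBSD treats decisions to which the verifier is nearly indifferent. Pre-write reading drives them toward determinism. On solved prompts with $\lambda<1$, post-write reading erases the initial preferences. An explicit fractional read cancels the two drifts in the diffusion limit.

## A Proofs

A prime denotes the next iterate, and $\Delta x=x'-x$. Expectations of increments are conditional on the current state.

### A.1 Proof of Theorem 1

Put $d=\phi-\theta$ and $m=(r\theta+\phi)/(1+r)$. Fix $L$, and stop when $|m|>L$ or $|d|>\eta^{2/5}$. All estimates are uniform before stopping. In particular,

$$\eta|d|^3=o(\eta^2),\qquad\Delta\phi=O(\eta),\qquad\Delta\theta=o(\eta).$$

Functions without an argument are evaluated at $m$. Let $T_i=\partial_iF$. Derivatives of the log-partition function are cumulants, so

$$\operatorname{tr}T_i=\partial_i\operatorname{tr}F=\mathbb E[|s|^2s_i].$$

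**One-step moments.** The control variate has mean zero, since $\bar R_{-b}$ is independent of $Y_b$ and $\sum_y\pi_\phi(y)s_\phi(y)=0$. Thus $\mathbb E\Delta\phi=\alpha\mathbb E_{\pi_\theta}[Qs_\phi]$. Expanding $\mathbb E_{\pi_\theta}s_\phi=\mathbb E_{\pi_\theta}\psi-\mathbb E_{\pi_\phi}\psi$ gives

$$\mathbb E\Delta\phi_i=-\alpha J\big[(F(\theta)d)_i+\tfrac12d^\top T_id\big]+\alpha\gamma\,\partial_i\bar g+o(\eta^2).\tag5$$

The log-ratio in Equation (2) equals

$$d^\top\psi(Y_b)+\text{const}+\omega s_\phi(Y_b)^\top\Delta\phi+O(\eta^2),$$

where the constant depends only on the current state. The first two terms contribute exactly $\eta F(\theta)d$ to $\mathbb E\Delta\theta$.

The third term contributes at order $\eta^2$. We may therefore evaluate it at $d=0$ and $Q\equiv J$, with error $o(\eta^2)$. Outcomes are then independent of tokens, and $R_b-\lambda\bar R_{-b}$ has mean $(1-\lambda)J$ and second moment $v$. Terms pairing the read of one response with the write of another vanish, because $\mathbb Es=0$. The $B$ remaining terms give

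$$\mathbb E\Delta\theta_i=\eta(F(\theta)d)_i+\frac{\omega\eta\alpha(1-\lambda)J}{B}\operatorname{tr}T_i+o(\eta^2).\tag6$$

The same evaluation gives $\mathbb E[\Delta\phi\Delta\phi^\top]=\alpha^2vF/B+o(\eta^2)$. Since $r\eta=\alpha J$, the terms linear in $d$ cancel from $\mathbb E\Delta m$. Hence

$$\begin{aligned}
\mathbb E\Delta m_i&=\ell\big[\partial_i\bar g+(c+\tfrac r4)\operatorname{tr}T_i\big]-\frac{r\eta}{2(1+r)}d^\top T_id+o(\eta^2),\\
\mathbb E[\Delta m\Delta m^\top]&=\ell F+o(\eta^2),\\
\mathbb E\Delta d&=-\eta(1+r)Fd+O(\eta|d|^2+\eta^2),\\
\mathbb E[\Delta d\Delta d^\top]&=\ell(1+r)^2F+o(\eta^2).
\end{aligned}\tag7$$

**The policies stay close.** We have $\Delta|d|^2=O(\eta|d|+\eta^2)$ and $\mathbb E\Delta|d|^2\le-C_1\eta|d|^2+O(\eta^2)$, with $C_1>0$. For small fixed $\zeta>0$, the variable $Z=\exp(\zeta|d|^2/\eta)$ therefore satisfies

$$\mathbb EZ'\le Z(1-C_2|d|^2+C_3\eta)\le Z+C_4\eta.$$

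The last inequality holds because $Z$ is bounded wherever $C_2|d|^2\le C_3\eta$. Over $O(\eta^{-2})$ steps, optional stopping bounds the probability of stopping through $d$ by $O(\eta^{-1})\exp(-\zeta\eta^{-1/5})\to0$.

**Averaging the curvature.** Let $S_i(m)$ be the symmetric solution of $FS_i+S_iF=T_i$. It is unique and smooth because $F\succ0$, and $\operatorname{tr}(S_iF)=\frac12\operatorname{tr}T_i$.

We have $\Delta S_i=O(\eta)$ and $\mathbb E\Delta S_i=O(\eta|d|^2+\eta^2)$, so $\mathbb E[d'^\top(\Delta S_i)d']=o(\eta^2)$. Equation (7) now yields

$$\mathbb E\Delta(d^\top S_id)=-\eta(1+r)d^\top T_id+\tfrac12\ell(1+r)^2\operatorname{tr}T_i+o(\eta^2).$$

Define $\hat m_i=m_i-\frac{r}{2(1+r)^2}d^\top S_id$. Then $\hat m-m=o(1)$, $\Delta\hat m-\Delta m=o(\eta)$, and

$$\mathbb E\Delta\hat m=\ell\nabla(\bar g+c\operatorname{tr}F)+o(\ell),\qquad\mathbb E[\Delta\hat m\Delta\hat m^\top]=\ell F+o(\ell).$$

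Equation (3) has bounded, locally Lipschitz coefficients, so its martingale problem is well posed. Processes with vanishing jumps, whose drift and covariance compensators converge locally to those of such a problem, converge weakly to its solution (Ethier & Kurtz, 1986, Theorem 7.4.1). Apply this to $\hat m$, frozen if $|d|$ exceeds $\eta^{2/5}$. Both $\theta$ and $\phi$ differ from $\hat m$ by $o(1)$ before stopping. Letting $L\to\infty$ proves the claim. ∎

### A.2 Proof of Theorem 2

Here $\nabla\bar g=Fg$ and $\nabla\operatorname{tr}F=-2F\pi$. The generator on the sum-zero subspace is

$$\mathcal Lf=\tfrac12\operatorname{tr}(F\nabla^2f)+(Fw)^\top\nabla f,\qquad w=g-2c\pi.$$

**Part (i): every point mass attracts.** Fix a token $i$, and set $Z_y=X_y-X_i$ for $y\ne i$. We have $(Fw)_y=\pi_y(w_y-\pi^\top w)$. As $\pi_i\to1$, the last factor tends to $g(y)-g(i)+2c<0$.

There are therefore $\delta,L>0$ such that $(Fw)_y\le-\delta\pi_y$ for all $y\ne i$ on $N=\{\max_yZ_y<-L\}$. The coordinates of $Fw$ sum to zero, so each $Z_y$ has drift at most $-\delta(1-\pi_i)$ on $N$. Its variance rate is at most $4(1-\pi_i)$. Thus $S=\sum_{y\ne i}e^{\delta Z_y/4}$ satisfies

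$$\mathcal LS\le-\tfrac{\delta^2}{8}(1-\pi_i)S\quad\text{on }N.$$

By the maximal inequality, the probability of leaving $N$ is at most $e^{\delta L/4}S(X_0)$. If the process stays, then $S$ converges and $\int(1-\pi_i)S\,du<\infty$. A positive limit would keep $1-\pi_i$ bounded below, so $S\to0$. Ellipticity lets the process reach any nonempty open set with positive probability. Hence token $i$ is the limit with positive probability.

**Part (i): some point mass is reached.** The logits sum to zero, so $\pi_y\le e^{X_y}$ and

$$\mathcal Le^{-X_y}\le C\pi_ye^{-X_y}\le C.$$

Jensen's inequality gives $\mathbb E\max_y(-X_{u,y})=O(\log u)$, and hence $\mathbb E|X_u|=O(\log u)$. For $\Psi=g^\top X-2c\log\sum_ye^{X_y}$,

$$\mathcal L\Psi=w^\top Fw+|c|\operatorname{tr}F^2\ge|c|\sum_y\pi_y^2(1-\pi_y)^2.$$

The last sum therefore has expected integral $O(\log u)$ over $[0,u]$. By Fatou's lemma, its lower limit is almost surely zero.

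The policy thus comes arbitrarily close to a point mass at arbitrarily late times. At such times, the conditional probability of converging to a point mass exceeds $1/2$. Lévy's zero–one law proves (i).

**Part (ii).** Let $U=\sum_y\nu_y\log\pi_y$. Then $F\nabla U=2Fg-(4c-2)F\pi$. Since $F$ is a Hessian, $\operatorname{div}F=\nabla\operatorname{tr}F=-2F\pi$. Therefore

$$\mathcal Lf=\tfrac12e^{-U}\operatorname{div}(e^UF\nabla f).$$

The diffusion is nonexplosive, so $e^Udx$ is invariant. The softmax map has Jacobian proportional to $\prod_y\pi_y$. It carries this measure to one with density proportional to $\prod_y\pi_y^{\nu_y-1}$, which is finite exactly when all $\nu_y>0$.

A nonexplosive elliptic diffusion with smooth coefficients is strong Feller and irreducible. If it has a stationary distribution, it converges to that distribution in total variation from every point (Doob's theorem). It is then Harris recurrent, so its $\sigma$-finite invariant measure is unique up to scale. These facts prove both directions.

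**Part (iii).** Let $z=X_1-X_2$ and $p=\sigma(z)$. The drift of $z$ is $2p(1-p)[\Delta-2c(2p-1)]$, and its variance rate is $4p(1-p)$. Its scale density is therefore

$$e^{-\Delta z}[p(1-p)]^{-2c}.$$

Almost sure convergence to $+\infty$ holds exactly when this density is integrable at $+\infty$ and not at $-\infty$ (Karatzas & Shreve, 1991, Proposition 5.5.22). These conditions are $2c<\Delta$ and $2c\ge-\Delta$. ∎

### A.3 Proof of Theorem 3

Write $a=\alpha/B$, $h=\eta/B$, $p=\sigma(\theta)$, $q=\sigma(\phi)$, $\tilde q=\sigma(\tilde\phi)$ and $d=\phi-\theta$. Suppose the batch contains $k$ ones, $k_+$ accepted ones and $l_+$ accepted zeros. Then

$$\begin{aligned}
\Delta\phi&=a[k_+(1-q)-l_+q],\\
\Delta\theta&=h\Big[k(1-p)\log\frac{\tilde q}{p}+(B-k)p\log\frac{1-p}{1-\tilde q}\Big].
\end{aligned}\tag8$$

Both logarithms lie between $0$ and $\tilde\phi-\theta$. Since $\eta\le1$, the iterate $\theta'$ lies between $\theta$ and $\tilde\phi$. Also $|\Delta\phi|\le\alpha$. For $p\le1/2$, the zeros contribute at least $-2p^2$ to $\Delta\theta$.

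**Lemma 5 (Bounded ratios).** Let $D_0=1+4\alpha/\eta$ and $D=D_0+\alpha$. Under either schedule, $q/p\le e^D$ and $(1-q)/(1-p)\le e^D$ at every step.

*Proof.* By symmetry, it suffices to prove the first bound, which holds initially.

Suppose $\log(\tilde q/p)\le D_0$. Since $p'$ lies between $p$ and $\tilde q$, we have $\log(\tilde q/p')\le D_0$. Also $\log q'\le\log\tilde q+\alpha$, so the bound persists.

Otherwise $p<1/2$ and $\Delta\theta\ge hkD_0/2\ge2ak$. If $p'\ge1/2$, then $q'/p'\le2$. If $p'<1/2$, then $\Delta\log p\ge\Delta\theta/2\ge ak\ge\Delta\log q$, so the ratio does not increase. ∎

We consider only states satisfying Lemma 5. In particular, $q=O(p)$.

**Part (i): a supermartingale.** Let $\Omega=\{\theta,\phi\le-L\}$, with $L$ large and chosen last. On $\Omega$, we have $d\le D+1$ and $q=pe^d(1+O(p))$. Take a smooth, compactly supported $\chi$ with $\chi(x)=x^2$ on $[-1,a+1]$, and write $\dot\chi$ for its derivative. Set

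$$G=aJ\theta+h\phi-\zeta\chi(d).$$

Equation (8) gives three cases.

- If $k=0$, which has probability $1-O(p)$, then $\Delta G=-al_+pe^d(h-\zeta\dot\chi(d))+O(p^2)$.
- If $k=1$, which has probability $Bp+O(p^2)$, let $R$ be the outcome of that response. Then $\Delta\phi=aR+O(p)$ and $\Delta\theta=h(1-p)d+O(p)$.
- If $k\ge2$, which has probability $O(p^2)$, then $\Delta G$ is bounded above.

For bounded $d$, it follows that $\mathbb E\Delta G=Bp[\Lambda(d)+O(\delta)]+O(p^2)$, where

$$\begin{aligned}
\Lambda(d)&=-ahJ(e^d-1-d)-\zeta\Lambda_1(d),\\
\Lambda_1(d)&=\mathbb E_{R\sim\operatorname{Bernoulli}(J)}\,\chi((1-h)d+aR)-\chi(d)-aJe^d\dot\chi(d).
\end{aligned}$$

The function $\Lambda_1$ is bounded and continuous, with $\Lambda_1(0)=Ja^2>0$. Outside any neighborhood of zero, $e^d-1-d$ has a positive lower bound. We can therefore fix $\zeta>0$ so small that $\sup_d\Lambda(d)<0$.

Choose $M$ so large that $d<-M$ implies $\dot\chi(d)=0$ and, when $k=1$, $\Delta G\le-1$. For $\beta\in(0,1]$,

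$$\mathbb Ee^{\beta\Delta G}-1\le\begin{cases}Bp[\beta\Lambda(d)+O(\beta\delta+\beta^2)]+O(p^2),&-M\le d\le D+1,\\-Bp(1-e^{-\beta})+O(p^2),&d<-M.\end{cases}$$

Take $\beta$ and $\delta<J$ small, and then any sufficiently large $L$. For some $\epsilon_1>0$,

$$\mathbb Ee^{\beta G'}\le(1-\epsilon_1p)e^{\beta G}\quad\text{on }\Omega.\tag9$$

**Part (i): trapping.** Since $\theta'\le\max(\theta,\phi)$, the process can leave $\Omega$ only through $\phi$. Just before it leaves, $\phi>-L-\alpha$ and $\theta\ge\phi-D-1$. Hence $G\ge-C_L$ for a constant $C_L$.

By the maximal inequality, the probability of ever leaving is at most $e^{\beta(G_0+C_L)}$. This tends to zero as the starting value of $\max(\theta,\phi)$ tends to $-\infty$. Exchanging the tokens proves the last assertion of (i).

If the process stays in $\Omega$, Equation (9) shows that $e^{\beta G_t}$ converges and $\sum_tp_te^{\beta G_t}<\infty$. A positive limit would bound $\theta_t$ below and make the sum diverge. Thus $G_t\to-\infty$, and $\phi_t\to-\infty$ because $\theta\ge\phi-D-1$.

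Whenever $q\le p/2$, Equation (8) gives

$$\Delta\theta\le-\eta\min\{(1-p)\log2,\ p^2/2\}.\tag{10}$$

Together with $\theta'\le\max(\theta,\phi)$, this forces $\theta_t\to-\infty$.

**Part (i): global convergence.** Suppose $\phi\le0$. Lemma 5 gives $\theta\le D+1$. Consider successive batches consisting entirely of accepted zeros. They preserve both inequalities, and each has conditional probability at least $[Q(0)\sigma(-D-1)]^B$.

These batches give $\Delta\phi=-\alpha\sigma(\phi)$. By this identity and Equation (10), a bounded number of them takes both logits below any prescribed level. The probability that $p_t\to0$ is therefore bounded below uniformly over states with $\phi\le0$.

The symmetric statement holds for $\phi\ge0$, so Lévy's zero–one law gives almost sure convergence to $0$ or $1$. From a fixed initialization, a finite run of accepted zeros, or of accepted ones, reaches the corresponding trap. Both limits thus have positive probability.

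Finally, suppose token $1$ is sampled finitely often. The conditional Borel–Cantelli lemma gives $\sum_tp_t<\infty$. Eventually $\Delta\theta\ge-2p^2$, so $\theta_t$ is bounded below, a contradiction. The same argument applies to token $0$.

**Part (ii): drift near the boundary.** Define

$$A=\tfrac12(e^a-1-a)>0,\qquad f(\theta,\phi)=\frac{a+A}{h}e^{-\theta}+e^{-\phi},\qquad z=e^{-d-a}.$$

Suppose $\theta\le-L$. We use the identities $pe^{-\theta}=1-p$, $qe^{-\phi}=1-q$ and $pe^{-\phi}=(1-p)e^az$.

If $k=0$, then $\Delta\theta\ge-2p^2$ and $\Delta\phi\ge-\alpha q$. Thus $\Delta f\le Ba+O(p)$.

The event $k=k_+=1$ has probability $Bp(1+O(p+\delta))$. On it, $\Delta\phi=a+O(p)$, and so

$$p\,\Delta e^{-\phi}=-(e^a-1)z+O(p)z,\qquad p/q'=z+O(p)(1+z).$$

Moreover, $e^{-\Delta\theta}\le e^{2p^2}(p/q')^{h(1-p)}$. The inequality $x^b\le1+b(x-1)$ for $b\in[0,1]$ yields

$$p\,\Delta e^{-\theta}\le h(z-1)+O(p)(1+z).$$

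All other events have total probability $O(p(p+\delta))$. On them, $\theta'\ge\min(\theta,\phi-\alpha)$ gives $f'=O(e^{-\theta}(1+z))$. Adding the cases,

$$\begin{aligned}
\mathbb E\Delta f&\le B[a-(e^a-1)z+(a+A)(z-1)]+O(p+\delta)(1+z)\\
&=[-BA+O(p+\delta)](1+z).
\end{aligned}$$

Set $V=f(\theta,\phi)+f(-\theta,-\phi)$. For $\theta\le-L$, the second summand is $O(p)$ before and after the step. Take $\delta$ small and $L$ large. By symmetry, $\mathbb E\Delta V\le-BA/2$ whenever $|\theta|\ge L$.

**Part (ii): drift in the interior.** We claim that $\mathbb E\Delta V$ is bounded above on $|\theta|<L$. This is immediate for bounded $\phi$, so by symmetry consider $\phi\to-\infty$.

An accepted one occurs with probability bounded below. Hence, for some $\epsilon_2>0$ and all sufficiently negative $\phi$,

$$\mathbb Ee^{-\phi'}\le e^{-\phi+\alpha q}\,\mathbb Ee^{-ak_+(1-q)}\le(1-\epsilon_2)e^{-\phi}.$$

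Equation (8) gives $e^{-\theta'}=O((q')^{-(1-p)})=O(e^{-\sigma(L)\phi})=o(e^{-\phi})$. The reflected summand of $V$ stays bounded. This proves the claim.

For some constant $C$, we now have

$$\mathbb E\Delta V\le-BA/2+C\,\mathbf 1\{|\theta|<L\}.$$

Since $V\ge0$, optional stopping shows that $\{|\theta|<L\}$ is reached almost surely from every state, and hence infinitely often. Summing the drift inequality gives

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\Pr(|\theta_t|<L)\ge\frac{BA}{2C}.$$

Part (ii) follows with $\epsilon_0=\sigma(L)\sigma(-L)BA/(2C)$. ∎

### A.4 Proof of Theorem 4

Let $M_t^{\rm pre}$ and $M_t^{\rm post}$ denote $\mathbb Ep_t$ for one Bernoulli decision with $Q\equiv1$. By Theorem 3(i), we can choose $\theta_0$ so that $M_t^{\rm pre}\ge1-\epsilon_0/4$ for all $t$. The constant $\epsilon_0$ does not depend on $\theta_0$, so Theorem 3(ii) gives $M_t^{\rm post}<1-\epsilon_0/2$ for some $t$.

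Choose $\tau\in(1-\epsilon_0/2,\,1-\epsilon_0/4)$ different from every $M_t^{\rm post}$. Let $t_*$ be the first step with $M_t^{\rm post}<\tau$. All values $M_t^{\rm pre}$, and the finitely many values $M_t^{\rm post}$ with $t\le t_*$, are at distance at least some $\rho>0$ from $\tau$. Set $\xi=\rho^2/2$.

Consider an auxiliary system of $n$ decisions in which every response is treated as accepted. Its coordinates evolve independently. Unconditionally, the bits of any one response at step $t$ are therefore independent Bernoulli$(M_t)$ variables.

Let $\hat J_t$ be the auxiliary actor's success probability under the true verifier. Hoeffding's inequality gives $\mathbb E(1-\hat J_t)\le e^{-4\xi n}$ for all $t$ under pre-write reading, and for $t<t_*$ under post-write reading. It also gives $\mathbb E\hat J_{t_*}\le e^{-4\xi n}$ under post-write reading.

Drive the true and auxiliary systems with the same randomness. Their states agree until a response is rejected. Over at most $e^{\xi n}+1$ of the high-success steps above, a rejection has probability $O(e^{-3\xi n})$. By Markov's inequality and a union bound, the probability that any required bound on $\hat J_t$ fails is $O(e^{-2\xi n})$. Both claims follow for large $n$. ∎

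**Extension to the control variate.** Fix $\lambda<1$, $B\ge2$ and $\alpha/\eta$. A Bernoulli decision is a two-token softmax decision with both step sizes halved, so $c$ is unchanged.

For $Q\equiv1$, the trapping bound in Section A.2 gives a $\theta_0$ from which the pre-write diffusion has mean probability at least $0.9$ at all times. The post-write diffusion has $c>1$, so its mean tends to $1/2$ by Theorem 2(ii).

For sufficiently small steps, Theorem 1 then gives a horizon $T$ with $M_T^{\rm post}<0.7$ and $M_t^{\rm pre}>0.8$ for all $t\le T$. Choose $\tau\in(0.7,0.8)$ different from every $M_t^{\rm post}$. The same coupling proves part (ii), and part (i) for $t\le t_*$.
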